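# Trading Visibility for Validation in Disjoint-Access Parallel Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A transactional memory (TM) lets processes group their accesses to shared data items into transactions that appear atomic. To keep a transaction's view consistent, a TM can announce its reads in shared memory or validate them repeatedly. Kuznetsov and Ravi showed that, given enough processes, an opaque, weakly disjoint-access parallel (weak DAP) TM that does not announce its reads needs $\Omega(m^2)$ steps for $m$ reads.

We remove the assumption that reads are unannounced, and determine how the cost depends on the number of processes. Consider a deterministic, opaque, weak DAP TM in which transactions that run alone commit. Let it have $n\ge3$ processes and $N\ge m$ data items, and let an uncontended update of one item take at most $w$ steps. If $n>m$ or $N\ge 8mw$, then some read-only transaction with $m$ reads takes at least $\frac{m^2}{2(f+1)}+\frac m2$ steps, where $f$ is the number of its reads that write to shared memory.

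For $N\ge4m^2$, finite $w\ge2n+4$, and a budget of $f<m$ such reads, we show that the optimal cost is
$$\Theta\Big(m\cdot\min\Big\{L,\ n\Big(1+\frac{L}{1+\log_N w}\Big)\Big\}\Big),\qquad L=\frac m{f+1}.$$
The upper bound is attained by a progressive TM with wait-free operations.

## 1 Introduction

A transactional memory executes blocks of reads and writes on *data items* as *transactions*. A transaction either commits and takes effect at once, or aborts and has no effect. *Strict serializability* asks that the committed transactions fit one sequential order that agrees with real time. *Opacity* [9] asks this of all transactions, so that even one that later aborts never sees an inconsistent state.

Two properties help a TM to scale. *Disjoint-access parallelism* (DAP) keeps transactions on unrelated data from contending in memory. *Invisible reads* keep readers from writing to memory. A TM with both properties, such as DSTM [10], rechecks all earlier reads whenever it performs a new one.

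Kuznetsov and Ravi [11, Theorem 3] proved that this is inherent. They assume weak DAP, reads that are invisible in the absence of concurrency, a liveness condition, and that transactions running alone commit. Under opacity, some transaction with $m$ reads then takes $\Omega(m^2)$ steps. Under strict serializability, the last read and the commit of some such transaction access $m-1$ distinct memory locations.

That theorem leaves two questions open. First, it says nothing once a reader writes to memory even once. Second, its proof treats $m$ updating transactions as pairwise non-contending, which weak DAP guarantees only when different processes run them. It therefore uses $m+1$ processes, whereas a read set can be far larger than the number of processes.

Our first result (Section 4) is a lower bound that needs neither invisible reads nor the liveness condition. It applies to deterministic weak DAP TMs in which transactions running alone commit. Suppose that there are $n\ge3$ processes and $N\ge m$ data items, and that an uncontended update of one item takes at most $w$ steps. We construct an execution without concurrency that ends with a transaction performing $m$ reads. Let $f$ be the number of these reads that are visible.

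- If the TM is opaque, and $n>m$ or $N\ge8mw$, the transaction takes at least $\frac{m^2}{2(f+1)}+\frac m2$ steps. Linear time thus requires $\Omega(m)$ visible reads. On a machine with store buffers, the same bound holds when $f$ counts only the reads that execute a fence or an atomic instruction.
- If the TM is opaque and $N\ge8mw$, the transaction can take $o(m^2)$ steps only by writing to at least $(1-o(1))m$ distinct locations.
- If the TM is strictly serializable, and $n>m$ or $N\ge8mw$, then some read, followed at once by a commit, accesses at least $m/(f+1)$ distinct locations.

The theorem of [11] is the case $f=0$, $n>m$. When $N\ge8mw$, three processes suffice.

The obstacle with few processes is that weak DAP lets a process summarize its updates to many items in one location, which a reader can check in one step. However, the reader may consult this location only if *all* these items are in its data set. If updates are cheap there are few summaries, and we can choose a read set that contains no large one.

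Our second result (Section 5) is an opaque, progressive, weak DAP TM that uses such summaries and announces reads in batches. It matches the general form of our lower bound up to a constant factor when $N\ge4m^2$ and $w\ge2n+4$, and for every $N\ge m$ when updates may be arbitrarily expensive. In the latter case it performs $m$ invisible reads in $O(mn)$ steps, so a quadratic bound does need a hypothesis on $n$ or $w$. We also show that with two processes and unbounded memory locations, $m$ steps suffice.

## 2 Model

We use the model of [11].

**TM interface.** There are $N$ data items, or *t-objects*, $X_1,\dots,X_N$. Each is initially $0$ and can hold at least the values $0$ and $1$. A transaction invokes *t-operations* one at a time: $\mathit{read}(X)$, $\mathit{write}(X,\cdot)$ and finally $\mathit{tryC}$. Any of them may abort the transaction, and $\mathit{tryC}$ may commit it.

The sets $\mathit{Rset}(T)$ and $\mathit{Wset}(T)$ contain the t-objects on which $T$ has so far invoked t-reads and t-writes. Their union is the *data set* of $T$, which is not known in advance. A transaction with no t-writes is *read-only*.

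**Implementations.** A TM implementation gives each of $n$ asynchronous processes deterministic algorithms for the t-operations. A process runs one transaction at a time. A *step* applies a deterministic read-modify-write primitive to one *base object*. We do not restrict the primitives, or the number and size of base objects. A primitive is *trivial* if it never changes the object, and *nontrivial* otherwise.

**Executions and configurations.** An *event* is a step, an invocation or a response. A *configuration* consists of the states of all processes and base objects. A *fragment* is a sequence of events, and an *execution* is a fragment that the implementation can produce from the initial configuration. A fragment $\alpha$ is *applicable after* $E$ if $E\cdot\alpha$ is an execution. A transaction runs *solo* if no other transaction performs events meanwhile.

**Transaction orders.** A transaction is *t-complete* once it has committed or aborted, and an execution is t-complete if all its transactions are. $T$ *precedes* $T'$ if $T$ is t-complete before $T'$ starts. If neither precedes the other, they are *concurrent*. An execution without concurrent transactions is *t-sequential*.

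**Contention.** Two steps *contend* if they access the same base object and one of them is nontrivial. Let $\mathrm{acc}(\alpha)$ be the set of base objects accessed in $\alpha$. Let $\mathrm{mod}(\alpha)$ be the set of those to which $\alpha$ applies a nontrivial primitive. Two fragments are *independent* if they involve disjoint sets of processes and no step of one contends with a step of the other.

We use two immediate facts. Let $\alpha$ and $\beta$ involve disjoint sets of processes, and let $\alpha$ be applicable after $E$.

- If $\mathrm{mod}(\alpha)\cap\mathrm{acc}(\beta)=\emptyset$, then $\beta$ is applicable after $E$ exactly when it is applicable after $E\cdot\alpha$.
- If $\beta$ is applicable after $E$ and independent of $\alpha$, then $E\cdot\alpha\cdot\beta$ and $E\cdot\beta\cdot\alpha$ are executions that end in the same configuration.

## 3 TM classes

**TM-correctness.** A *completion* of a finite execution commits some of the transactions with a pending $\mathit{tryC}$ and aborts all other t-incomplete transactions. A *serialization* of a set of transactions is a total order on them that respects precedence and makes every successful t-read *legal*. A t-read is legal if it returns the transaction's own latest write to the t-object, or else the latest committed write before it in the order, or else $0$.

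A TM is *opaque* if every finite execution has a completion whose transactions have a serialization. It is *strictly serializable* if this holds for the committed transactions of the completion. Opacity implies strict serializability.

**TM-liveness and TM-progress.** A TM provides *sequential TM-progress* if a transaction that runs solo after a t-complete execution finishes each t-operation in finitely many steps and is not aborted. Our lower bounds assume no other progress or liveness property.

Two transactions *conflict* if their data sets share a t-object that is in the write set of one of them. A TM is *progressive* if a transaction aborts only when it conflicts with a concurrent one. Its t-operations are *wait-free* if each returns after finitely many of its own steps. These two properties together imply sequential TM-progress.

**Visible reads and update cost.** A t-read is *visible* in an execution if it applies a nontrivial primitive. The *weak invisible reads* of [11] require that a transaction concurrent with no other has no visible t-read.

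Let $1\le w\le\infty$. A TM has *update cost at most $w$* if every transaction consisting of one t-write and $\mathit{tryC}$, run solo after a t-complete t-sequential execution, takes at most $w$ steps.

**Disjoint-access parallelism.** Given transactions $T,T'$ in an execution, join two t-objects by an edge if both are in the data set of $T$, or of $T'$, or of one transaction concurrent with either. A TM is *weak DAP* [4, 11] if $T$ and $T'$ can be simultaneously poised to take contending steps only when their data sets intersect or are connected in this graph.

The next lemma is a version of one in [4, 12]. We include the proof because the hypothesis of distinct processes matters here.

**Lemma 1.** *Let $E$ be a t-complete execution of a weak DAP TM. Let $\alpha$ and $\beta$ be finite solo fragments of two transactions, each applicable after $E$. If the transactions are run by different processes and have disjoint data sets, then $\alpha$ and $\beta$ are independent.*

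*Proof.* Otherwise, choose contending steps $e$ in $\alpha$ and $e'$ in $\beta$ for which the sum of the positions is least. The prefixes $\alpha'$ and $\beta'$ that precede these steps are independent, so $E\cdot\alpha'\cdot\beta'$ is an execution. At its end the two transactions are poised to take contending steps. Their data sets are disjoint, and no third transaction is concurrent with either. This contradicts weak DAP. ∎

## 4 Time and space complexity of TMs with visible reads

Throughout this section, $M$ is a strictly serializable weak DAP TM with sequential TM-progress, $n\ge3$ processes and update cost at most $w$. Fix $1\le m\le N$. Call an integer $k\ge1$ *admissible* if
$$k=m\qquad\text{or}\qquad N\ge 2m(4w)^{1/k}.$$
Fix an admissible $k$, let $s=\min\{n-2,k\}$, and define
$$\Lambda(a)=\min\{a,\ (n-2)\max\{1,a/k\}\}=\max\{\min\{a,s\},\ sa/k\}.$$
The two expressions agree, as one sees by treating $n-2\ge k$ and $n-2<k$ separately. The function $\Lambda$ is nondecreasing, and $\Lambda(a/2)\ge\Lambda(a)/2$.

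We use distinct processes $p,r,q_1,\dots,q_s$. For $x=1,\dots,N$ in turn, $p$ runs solo a transaction $P_x$ that writes $1$ to $X_x$ and commits. Let $\rho_x$ be its fragment, and let $E_y=\rho_1\cdots\rho_y$, with $E_0$ empty. Since $p$ updates every t-object, these executions do not depend on the read set that we choose later.

We first show that a transaction can be moved past the later updates of $p$.

**Lemma 2.** *Let $\alpha$ be a finite solo fragment of a transaction not run by $p$. Suppose that $\alpha$ is applicable after $E_y$ and that its data set is contained in $\{X_1,\dots,X_y\}$. Then, for every $z>y$, $\alpha$ is independent of $\rho_z$ and applicable after $E_z$.*

*Proof.* By induction, $\alpha$ is applicable after $E_{z-1}$. By Lemma 1 it is independent of $\rho_z$, and so it is applicable after $E_z$. ∎

For $x\le N$ and $j\le s$, let $Q_{x,j}$ be a transaction of $q_j$ that writes $0$ to $X_x$ and commits. Let $\beta_{x,j}$ be its solo fragment after $E_x$. These fragments are alternatives: each starts from the initial state of $q_j$. For a base object $b$, put
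$$A(b,j)=\{x: b\in\mathrm{acc}(\beta_{x,j})\},\qquad D(b,j)=\{x: b\in\mathrm{mod}(\beta_{x,j})\}.$$

**Lemma 3.** *There is a set $R\subseteq\{1,\dots,N\}$ of size $m$ such that every set $A(b,j)$ or $D(b,j)$ contained in $R$ has at most $k$ elements.*

*Proof.* If $k=m$, any set of size $m$ will do. Otherwise we use the deletion method [1].

Let $\mathcal F$ be the family of those sets $A(b,j)$ and $D(b,j)$ that have more than $k$ elements. Each $\beta_{x,j}$ has at most $w$ steps, so $\sum_{b,j}|D(b,j)|\le\sum_{b,j}|A(b,j)|\le sNw$. Hence $|\mathcal F|\le 2sNw/(k+1)\le2Nw$.

Select each index independently with probability $\theta=(4w)^{-1/k}$. The number of selected indices minus the number of fully selected members of $\mathcal F$ has expectation at least
$$\theta N-2Nw\,\theta^{k+1}=\theta N/2\ge m.$$
Take an outcome in which this difference is at least $m$, and delete one index from each fully selected member. Any $m$ of the remaining indices form a suitable $R$. ∎

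**Theorem 4.** *Let $M$ be a strictly serializable weak DAP TM with sequential TM-progress, $n\ge3$ processes and update cost at most $w$. Let $m\le N$, and let $k$ be admissible. Then $M$ has a t-sequential execution that ends with a committed read-only transaction $T$ performing $m$ t-reads of distinct t-objects, for which the following holds. Let $f$ be the number of visible t-reads of $T$, and let $L=m/(f+1)$.*

1. *If $M$ is opaque, the t-reads of $T$ take at least $m\Lambda(L)/4$ steps.*
2. *There is an $i\le m$ such that, if $T$ invokes $\mathit{tryC}$ directly after its $i$th t-read, these two t-operations access at least $\Lambda(L)$ distinct base objects. If $f=0$, one can take $i=m$.*

*Proof.* Let $R=\{x_1<\dots<x_m\}$ be given by Lemma 3. After $E_N$, process $r$ runs solo a transaction $T$ that reads $X_{x_1},\dots,X_{x_m}$ in this order.

Let $\pi_i$ be the fragment of the $i$th t-read, and write $\pi_{\le i}=\pi_1\cdots\pi_i$ and $\pi_{<i}=\pi_1\cdots\pi_{i-1}$. Let $\gamma_i$ be the solo fragment of $\mathit{tryC}$ when $T$ invokes it after $E_N\cdot\pi_{\le i}$. By sequential TM-progress, each $\gamma_i$ commits $T$. By strict serializability, every t-read returns $1$. The execution in the statement is $E_N\cdot\pi_{\le m}\cdot\gamma_m$.

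**Claim 5.**

- (a) *$\beta_{x,j}$ is applicable after $E_y$ for $y\ge x$, and is independent of $\rho_z$ for $z>x$.*
- (b) *$\pi_{\le i}\cdot\gamma_i$ is applicable after $E_y$ for $y\ge x_i$, and is independent of $\rho_z$ for $z>x_i$.*
- (c) *$\beta_{x,j}$ and $\beta_{x',j'}$ are independent if $x\ne x'$ and $j\ne j'$.*
- (d) *$\beta_{x,j}$ and $\pi_{\le i}\cdot\gamma_i$ are independent if $x\notin\{x_1,\dots,x_i\}$.*

*Proof.* Part (a) is Lemma 2. For (b), let $T$ perform its first $i$ t-reads and $\mathit{tryC}$ solo after $E_{x_i}$. Lemma 2 applies to the resulting finite fragment. In particular, the fragment is applicable after $E_N$, so by determinism it equals $\pi_{\le i}\cdot\gamma_i$. Parts (c) and (d) follow from (a) and Lemma 1 with $E=E_N$. ∎

We prove both parts of the theorem together. Let $\varphi_i=\pi_i$ for part (1), and let $\varphi_i=\pi_i\cdot\gamma_i$ for part (2). In either case, an execution in which $T$ performs $\pi_{<i}\cdot\varphi_i$ must have a serialization that includes $T$ and all committed transactions. In part (1) this follows from opacity, and in part (2) it holds because $T$ commits.

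Fix $i$. Call a pair $(\ell,j)$, with $\ell<i$ and $j\le s$, *exposed* if
$$\mathrm{mod}(\pi_{<i})\cap\mathrm{acc}(\beta_{x_\ell,j})=\emptyset.$$
Say that a base object $b\in\mathrm{acc}(\varphi_i)$ *detects* $(\ell,j)$ if $b\in\mathrm{mod}(\beta_{x_\ell,j})$.

**Claim 6.** *Every exposed pair is detected by some object in $\mathrm{acc}(\varphi_i)$. Moreover, some object in $\mathrm{acc}(\varphi_i)$ detects no pair.*

*Proof.* Let $y=x_i-1$ and $\rho=\rho_{x_i}\cdots\rho_N$. By Claim 5(b) for $i-1$, the fragment $\pi_{<i}$ is applicable after $E_y$ and independent of $\rho$. This is also true for $i=1$, when the fragment is empty.

Let $(\ell,j)$ be exposed, and let $\beta=\beta_{x_\ell,j}$. By Claim 5(a), $\beta$ is applicable after $E_y$ and independent of $\rho$. Since the pair is exposed, $\pi_{<i}\cdot\beta$ is applicable after $E_y$. Therefore
$$F=E_y\cdot\pi_{<i}\cdot\beta\cdot\rho\qquad\text{and}\qquad G=E_N\cdot\pi_{<i}\cdot\beta$$
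are executions that end in the same configuration.

Suppose that no object detects $(\ell,j)$. Then $\varphi_i$, which is applicable after $E_N\cdot\pi_{<i}$, is applicable after $G$, and hence after $F$. In $F\cdot\varphi_i$, the committed transactions $P_{x_\ell}$, $Q_{x_\ell,j}$ and $P_{x_i}$ precede one another in this order. Since $T$ reads $1$ from $X_{x_i}$, it must be serialized after $P_{x_i}$. The last write to $X_{x_\ell}$ before $T$ is then the write of $0$ by $Q_{x_\ell,j}$. But $T$ reads $1$ from $X_{x_\ell}$, a contradiction.

For the second assertion, $E_y\cdot\rho_{x_i}\cdot\pi_{<i}\cdot\varphi_i$ is an execution by Claim 5(b). If $\varphi_i$ accessed no object of $\mathrm{mod}(\rho_{x_i})$, we could delete $\rho_{x_i}$ from it. Then $T$ would read $1$ from a t-object that no transaction has written. So $\varphi_i$ accesses some $b\in\mathrm{mod}(\rho_{x_i})$. By Claim 5(a), no $\beta_{x_\ell,j}$ with $\ell<i$ accesses $b$. ∎

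Let $d_i=|\mathrm{acc}(\varphi_i)|$ and $v=|\mathrm{mod}(\pi_{\le m})|$. Let $u_i$ be the number of consecutive invisible t-reads that immediately precede the $i$th one.

**Claim 7.** $\displaystyle d_i\ \ge\ 1+\max\Big\{\min\{u_i,s\},\ \frac{s\,u_i}{k},\ \frac sk\,(i-1-kv)\Big\}.$

*Proof.* We first show that an object $b\in\mathrm{acc}(\varphi_i)$ detects at most $k$ pairs. By Claim 5(c), any two pairs that it detects agree in a coordinate. If two distinct ones agree in $\ell$, then every further one has the same $\ell$, since it cannot agree with both in $j$. In that case there are at most $s\le k$ pairs. Otherwise they all have the same $j$. Claim 5(d) gives $D(b,j)\subseteq R$, so by Lemma 3 there are again at most $k$.

Let $h=i-1-u_i$. All nontrivial steps of $\pi_{<i}$ lie in $\pi_{\le h}$. By Claim 5(d), or trivially if $h=0$, the $su_i$ pairs $(\ell,j)$ with $h<\ell<i$ are exposed. Detecting them takes at least $su_i/k$ objects. They include $\min\{u_i,s\}$ pairs of which no two agree in a coordinate, and these need distinct objects.

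Finally, let $b\in\mathrm{mod}(\pi_{\le m})$. For each $j$, Claim 5(d) gives $A(b,j)\subseteq R$, so $|A(b,j)|\le k$. Thus at most $vsk$ of the $s(i-1)$ pairs are not exposed. Detecting the others takes at least $\frac sk(i-1-kv)$ objects.

Each of these three counts omits the object that detects no pair, which gives the additional $1$. ∎

Since $s\le k$, Claim 7 implies $d_i\ge\Lambda(1+u_i)$. Cut the sequence of t-reads after each visible one. This yields at most $f+1$ blocks, and $1+u_i$ is the position of the $i$th t-read within its block.

(1) At most $(f+1)L/2=m/2$ t-reads have position at most $L/2$. Each of the others takes at least $\Lambda(L/2)\ge\Lambda(L)/2$ steps.

(2) Let the $i$th t-read be the last one of a longest block. Then $1+u_i\ge L$, so $d_i\ge\Lambda(L)$. If $f=0$, there is one block and $i=m$. ∎

In the two main cases, Claim 7 gives better constants.

**Corollary 8.** *Let $M$ and $m$ be as in Theorem 4, and suppose that $n>m$ or $N\ge8mw$. Then $T$ can be chosen so that the following hold.*

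1. *If $M$ is opaque, the t-reads of $T$ take at least $\frac{m^2}{2(f+1)}+\frac m2$ steps.*
2. *The two t-operations of Theorem 4(2) access at least $m/(f+1)$ distinct base objects.*
3. *If $M$ is opaque, $N\ge8mw$, and the t-reads of $T$ apply nontrivial primitives to $v\le m$ distinct base objects, then they take at least $m+\binom{m-v}{2}$ steps.*

*Proof.* If $N\ge8mw$, take $k=1$, so that $s=1$. Otherwise take $k=m$, so that $s\ge m-1\ge u_i$. In both cases Claim 7 gives $d_i\ge1+u_i$, which proves (2).

A block of length $a$ therefore costs at least $a(a+1)/2$ steps. There are at most $f+1$ blocks and their lengths sum to $m$, so the Cauchy–Schwarz inequality gives (1).

For $k=1$, Claim 7 also gives $d_i\ge1+\max\{0,i-1-v\}$. Summing over $i$ proves (3). ∎

**Store buffers.** Under *total store order* (TSO), a plain write enters a FIFO buffer of its process, where only that process can read it. The scheduler decides when the write reaches memory. A fence or an atomic read-modify-write instruction first empties the buffer. A TM for this model must have its properties under all schedules. For weak DAP, the transfer of a write to memory counts as a nontrivial step of the transaction that issued it. For step complexity, we count read, write and atomic instructions.

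**Corollary 9.** *Under TSO, Theorem 4(1) and Corollary 8(1) hold with $f$ equal to the number of t-reads of $T$ that execute a fence or an atomic read-modify-write instruction.*

*Proof.* Let the scheduler empty a buffer only when an instruction forces it, or just before the transaction returns commit or abort. Regard the buffer as part of the local state. This gives a TM in the model of Section 2, which inherits opacity, weak DAP, sequential TM-progress and the bound on update cost. A successful t-read of this TM is visible only if it contains a fence or an atomic instruction. Each step in the t-reads of $T$ stems from a different instruction of these t-reads. Now apply the two results to this TM. ∎

## 5 Matching upper bounds for progressive TMs

### 5.1 A TM with batched announcements

Algorithm 1 has two parameters: a batch size $B\in\{1,2,\dots,\infty\}$ and an integer $k\ge1$. It uses reads, writes and compare-and-swap (CAS).

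**Shared objects.** $\mathit{Rec}[X]$ holds the value of $X$ and a version number, which is odd while $X$ is locked. The bit $\mathit{Flag}[X][q]$ announces that process $q$ is reading $X$. For each nonempty set $S$ of at most $k$ t-objects, $\mathit{Mark}[q][S]$ records, for every $Y\in S$, the version that $q$ installed when it last locked $Y$. All entries are initially $0$.

**Read operations.** A transaction keeps the set $U$ of t-objects that it has read but not announced, and validates only these. When $U$ reaches size $B$, the transaction announces all of $U$, validates it once more, and empties it.

**Commit operations.** An updating transaction locks its write set and brings its marks up to date. It aborts if it finds an announced reader or if one of its own reads is stale.

```text
Algorithm 1: code for transaction T of process p
Kept by p between transactions: last[X] for each X, initially 0
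Local to T: sets Log and U, initially empty; versions ver[.]

write(X, val):
 1  record val locally as the new value of X; return ok

read(X):
 2  if T accessed X before: return the value it last wrote or read
 3  (val, t) := Rec[X]; if t is odd: abort
 4  ver[X] := t; add X to Log
 5  if |U| + 1 < B:
 6      validate(U); add X to U
 7  else:
 8      add X to U; for Y in U: Flag[Y][p] := 1
 9      validate(U); U := ∅
10  return val

validate(U):
11  if |U| ≤ n⌈|U|/k⌉:
12      for Y in U: if Rec[Y].version > ver[Y]: abort
13  else: split U into ⌈|U|/k⌉ sets of size at most k
14      for each of these sets S and each process q:
15          c := Mark[q][S]; if c[Y] > ver[Y] for some Y in S: abort

tryC():
16  if Wset = ∅: reset the flags set by T; return commit
17  for X in Wset:
18      (val, t) := Rec[X]
19      if t is odd or CAS(Rec[X], (val,t), (val,t+1)) fails: abort
20      last[X] := t + 1
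21  for each S of size ≤ k that meets Wset: Mark[p][S] := last restricted to S
22  for X in Wset and q ≠ p: if Flag[X][q] = 1: abort
23  for Y in Log: if Rec[Y].version ≠ ver[Y] + (1 if Y in Wset else 0): abort
24  for X in Wset: Rec[X] := (new value of X, last[X] + 1)
25  reset the flags set by T; return commit

abort:
26  for each X locked by T: Rec[X] := (old value of X, last[X] + 1)
27  reset the flags set by T; end T with the response abort
```

### 5.2 Proof of correctness

A transaction *fetches* $X$ when it reads an even version in line 3. It *locks* $X$ when its CAS in line 19 succeeds, and it holds the lock until its write in line 24 or 26. At most one transaction holds a given lock at a time. Every change to $\mathit{Rec}[X]$ increases its version by one. Entries of marks never decrease, and each nonzero entry is a version installed by an earlier CAS.

**Lemma 10.** *Consider a call of $\mathit{validate}(U)$ by $T$.*

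- (a) *Suppose that another transaction locks some $Y\in U$ after $T$ fetches $Y$, and finishes line 21 before the call begins. Then the call does not succeed.*
- (b) *If the call aborts $T$, then another transaction has locked some $Y\in U$ since $T$ fetched it.*

*Proof.* In (a), let $q$ be the process of the other transaction. Throughout the call, the version of $\mathit{Rec}[Y]$ exceeds $\mathit{ver}[Y]$. So does the $Y$-entry of every $\mathit{Mark}[q][S]$ with $Y\in S$. Hence neither branch can succeed.

In (b), $T$ sees a version of some $Y$ that exceeds the even number $\mathit{ver}[Y]$. So some CAS has raised the version from $\mathit{ver}[Y]$ since the fetch. It is not a CAS of $T$, which has not yet invoked $\mathit{tryC}$. ∎

**Lemma 11.** *Algorithm 1 is opaque.*

*Proof.* Fix a finite execution. Call an updating transaction *decided* if it has passed line 23. Complete the execution by committing the decided transactions and aborting all other t-incomplete ones. Only decided transactions change the values of t-objects. Below we consider only fetches whose t-read returns a value.

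We assign to each transaction $T$ one of its events, $\sigma(T)$. If $T$ is decided, $\sigma(T)$ is its last step before line 23. Otherwise it is the last fetch of $T$, or its first event if it has no fetch. The order of these events respects precedence. We show that it is a serialization. The t-reads answered in line 2 are legal if the fetches are.

Let $T$ fetch $Y$ at event $e$, so that $e\le\sigma(T)$. A decided writer $W$ of $Y$ holds the lock on $Y$ at $\sigma(W)$. Hence these writers are serialized in the order in which they lock $Y$. Those that lock $Y$ before $e$ also release it before $e$, so they are serialized before $T$. The fetch returns the value written by the last of them, or $0$ if there is none.

It remains to exclude a decided $W\ne T$ that locks $Y$ after $e$ and has $\sigma(W)<\sigma(T)$. Suppose that such a $W$ exists.

If $T$ is decided, it executes line 23 after $\sigma(T)$. The version of $Y$ that it finds is at least $\mathit{ver}[Y]+1$. If $Y\in\mathit{Wset}(T)$, it is at least $\mathit{ver}[Y]+3$, because both $W$ and $T$ have locked $Y$ since $e$. In both cases $T$ aborts, a contradiction.

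If $T$ is not decided, then $\sigma(T)$ is the fetch of a later successful t-read. There are two cases.

*Case 1: $Y\in U$ when this t-read starts.* The t-read validates $Y$ after $\sigma(T)$, and so after $W$ has finished line 21. This contradicts Lemma 10(a).

*Case 2: $Y\notin U$ when this t-read starts.* Then an earlier t-read of $T$ set its flag for $Y$ in line 8 and validated $Y$ successfully in line 9. By Lemma 10(a), $W$ had not finished line 21 when that validation began. Since $W$ takes steps during $T$, it is run by another process. So $W$ reads this flag in line 22, after it is set and no later than $\sigma(W)<\sigma(T)$. The flag is still set at that time, and $W$ aborts, a contradiction. ∎

**Lemma 12.** *Algorithm 1 is progressive and weak DAP, and its t-operations are wait-free.*

*Proof.* All loops are bounded, so t-operations are wait-free.

Suppose that $T$ aborts in line 3, 12, 15, 19 or 23. Then, at some moment during $T$, another transaction held the lock on a t-object in the data set of $T$. For lines 12 and 15 this is Lemma 10(b), and for the other lines it is immediate. If $T$ aborts in line 22, a concurrent transaction has a t-object of $\mathit{Wset}(T)$ in its read set. In every case $T$ conflicts with a concurrent transaction.

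$\mathit{Rec}[X]$ and $\mathit{Flag}[X][q]$ are accessed only by transactions with $X$ in their data sets. $\mathit{Mark}[q][S]$ is written only by process $q$, in transactions whose write set meets $S$. It is read only by transactions whose read set contains $S$. So transactions of different processes contend only if their data sets intersect. Two transactions of one process are never poised simultaneously. This proves weak DAP. ∎

**Theorem 13.** *For all $B$ and $k$, Algorithm 1 is an opaque, progressive, weak DAP TM with wait-free t-operations and update cost at most $N^{k-1}+n+2$. A committed read-only transaction with $m$ t-reads has at most $\lfloor m/B\rfloor$ visible t-reads and takes at most*
$$m\,\big(3+\min\{B',\ n\lceil B'/k\rceil\}\big)$$
*steps, where $B'=\min\{B,m\}$. If $B=\infty$, it applies no nontrivial primitive and takes at most $m(m+1)/2$ steps.*

*Proof.* Correctness follows from Lemmas 11 and 12. An update of one t-object accesses its record three times, reads $n-1$ flags, and writes $\sum_{j<k}\binom{N-1}{j}\le N^{k-1}$ marks.

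A reader reaches line 8 once per $B$ fetches. Apart from validation, each t-object costs it at most three steps: the fetch, setting the flag and resetting it. A t-read validates at most one set $U$, of size at most $B'$, in $\min\{|U|,n\lceil|U|/k\rceil\}$ steps. If $B=\infty$, no flag is set and the $i$th t-read takes at most $i$ steps. ∎

In particular, the bound $m(m+1)/2$ of Corollary 8(1) for $f=0$ is attained exactly. The algorithm also runs under TSO if a fence follows each maximal sequence of writes, since each write can then be regarded as occurring when it reaches memory. A committed reader executes at most $\lfloor m/B\rfloor+1$ fences.

We can now combine the bounds. Consider the opaque weak DAP TMs with sequential TM-progress, $n$ processes, $N$ t-objects and update cost at most $w$, in which every committed read-only transaction with $m$ t-reads has at most $f$ visible t-reads. Let $C$ be the minimum, over these TMs, of the worst-case number of steps of such a transaction.

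**Theorem 14.** *Let $n\ge3$, $0\le f<m\le N$ and $L=m/(f+1)$.*

1. *If $w=\infty$, then $C=\Theta(m\cdot\min\{L,n\})$.*
2. *If $N\ge4m^2$ and $2n+4\le w<\infty$, then $C=\Theta\big(m\cdot\min\{L,\ n(1+L/\kappa)\}\big)$, where $\kappa=1+\log_Nw$.*

*The implied constants are absolute. The upper bounds are attained by progressive TMs with wait-free t-operations.*

*Proof.* Since $\Lambda$ is nondecreasing, Theorem 4 gives $C\ge m\Lambda(L)/4$ for every admissible $k$. Note that $n-2\ge n/3$. For the upper bounds we use Theorem 13 with $B=\lfloor L\rfloor+1$, so that $B\le2L$ and $\lfloor m/B\rfloor\le f$.

For (1), take $k=m$ in both theorems.

For the lower bound in (2), take $k=\lceil2\log_N(4w)\rceil$. It is admissible because $(4w)^{1/k}\le\sqrt N\le N/(2m)$. Since $N\ge4$, we have $k\le3\kappa$.

For the upper bound in (2), take $k=1+\lfloor\log_N(w/2)\rfloor$. The update cost is at most $w/2+n+2\le w$, and $\kappa\le k+3/2\le3k$. ∎

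### 5.3 Two processes

The assumption $n\ge3$ cannot be dropped when base objects are unbounded.

**Theorem 15.** *For $n=2$ there is an opaque, progressive, weak DAP TM with wait-free t-operations and update cost $3$, in which a read-only transaction with $m$ t-reads takes at most $m$ steps, all trivial. Each base object holds one value and $N+1$ version numbers.*

*Proof.* Take $B=\infty$ in Algorithm 1, and remove the calls of $\mathit{validate}$ and lines 21 and 22. Add to each record a vector $c$, initially zero. Line 24 sets $c$ to the writer's array $\mathit{last}$, while lines 19 and 26 preserve it. In line 3, a t-read also aborts if $c[Y]>\mathit{ver}[Y]$ for some $Y\in\mathit{Log}$.

The step bounds, wait-freedom and weak DAP are immediate. The new kind of abort implies a conflict, exactly as in Lemma 10(b).

For opacity, define $\sigma$ as in Lemma 11. The argument there for decided transactions is unchanged, so let $T$ be a transaction that is not decided. Call a decided $W$ *late* if $\sigma(W)<\sigma(T)$ and $W$ locks some t-object after $T$ fetches it. If no transaction is late, the fetches of $T$ are legal as before.

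Otherwise, let $W^*$ be the late transaction with the earliest $\sigma$, and let $Y$ be a t-object that makes it late. Serialize $T$ just before $\sigma(W^*)$. This point lies within $T$, so precedence is respected.

Let $T$ fetch $X$ at event $e$. Suppose that the fetched value was written by some $W$ with $\sigma(W)\ge\sigma(W^*)$. Both points lie within $T$, so $W$ is $W^*$ or a later transaction of the only other process. Its vector therefore has $c[Y]>\mathit{ver}[Y]$. Moreover, $T$ fetched $Y$ before $\sigma(W^*)\le\sigma(W)<e$. So the t-read would have aborted.

Hence the fetched value is the initial one, or its writer is serialized before $T$. Every subsequent decided writer of $X$ locks it after $e$, and by the choice of $W^*$ it is serialized after $T$. So the fetch is legal. ∎

## 6 Related work and concluding remarks

The closest result is Theorem 3 of Kuznetsov and Ravi [11]. It strengthened a bound of Guerraoui and Kapałka [9] for TMs with invisible reads that partition their base objects among the t-objects. Two ideas in Claim 6 come from [11]: postponing an update past the earlier t-reads, and inserting an overwrite that the reader must notice. We add the analysis of exposed pairs, which replaces invisibility, and the choice of the read set, which replaces the supply of processes. Theorem 14(1) shows that the quadratic bound of [11] must be read with a number of processes that grows with $m$. We do not address the separate bound of [11] on remote memory references.

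Attiya, Hillel and Milani [4] proved that a read-only transaction in a DAP TM needs $\Omega(m)$ writes if it must always commit. Corollary 8(3) gives such a bound for transactions that may abort, provided that they are opaque and subquadratic and that $N\ge8mw$.

Linear lower bounds on the synchronization patterns identified in [2] are known for TMs with wait-free read-only transactions [12] and for permissive TMs [13]. Those bounds rest on strong progress conditions, whereas Corollary 9 needs only sequential TM-progress. Peluso et al. [14] studied DAP TMs with invisible wait-free readers under weaker consistency. Brown and Ravi [6] proved a quadratic validation bound for progressive hybrid TMs with invisible reads. A trade-off between fences and remote memory references, for locks and related objects, is due to Attiya, Hendler and Woelfel [3].

Algorithm 1 uses versioned locks acquired at commit time, as in TL2 [7], and per-process reader flags, as in TLRW [8]. The marks, and the vectors of Theorem 15, are related to the thread-local clocks of Avni and Shavit [5]. Spear et al. [15] compared visible reads and validation experimentally. Spreading one fence over many reads is also a known technique in memory reclamation [16].

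Several cases remain open. For finite $w$, Theorem 14 does not cover $N<4m^2$ or $w<2n+4$. Our bounds are for deterministic TMs. Finally, Theorem 15 relies on large base objects, and we do not know the cost of validation for two processes when a base object holds a single machine word.

## References

1. N. Alon and J. H. Spencer. *The Probabilistic Method*, Chapter 3. Wiley.
2. H. Attiya, R. Guerraoui, D. Hendler, P. Kuznetsov, M. Michael and M. Vechev. Laws of order: expensive synchronization in concurrent algorithms cannot be eliminated. *POPL*, 2011.
3. H. Attiya, D. Hendler and P. Woelfel. Trading fences with RMRs and separating memory models. *PODC*, 2015.
4. H. Attiya, E. Hillel and A. Milani. Inherent limitations on disjoint-access parallel implementations of transactional memory. *Theory of Computing Systems* 49(4), 2011.
5. H. Avni and N. Shavit. Maintaining consistent transactional states without a global clock. *SIROCCO*, 2008.
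6. T. Brown and S. Ravi. On the cost of concurrency in hybrid transactional memory. arXiv:1907.02669.
7. D. Dice, O. Shalev and N. Shavit. Transactional locking II. *DISC*, 2006.
8. D. Dice and N. Shavit. TLRW: return of the read-write lock. *SPAA*, 2010.
9. R. Guerraoui and M. Kapałka. *Principles of Transactional Memory*. Morgan & Claypool, 2010.
10. M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. *PODC*, 2003.
11. P. Kuznetsov and S. Ravi. Progressive transactional memory in time and space. arXiv:1502.04908.
12. P. Kuznetsov and S. Ravi. On partial wait-freedom in transactional memory. arXiv:1407.6876.
13. P. Kuznetsov and S. Ravi. On the cost of concurrency in transactional memory. arXiv:1103.1302.
14. S. Peluso, R. Palmieri, P. Romano, B. Ravindran and F. Quaglia. Disjoint-access parallelism: impossibility, possibility, and cost of transactional memory implementations. *PODC*, 2015.
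15. M. F. Spear, V. J. Marathe, W. N. Scherer III and M. L. Scott. Conflict detection and validation strategies for software transactional memory. *DISC*, 2006.
16. A. Braginsky, A. Kogan and E. Petrank. Drop the anchor: lightweight memory management for non-blocking data structures. *SPAA*, 2013.
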